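\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\T}{\top}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Bit Complexity of Decentralized Strongly Convex Optimization on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed decentralized methods are compared by the number of bits they need to reach a given accuracy. We determine the least possible number on every connected network, up to a factor polylogarithmic in the number $n$ of agents. For smooth strongly convex problems of condition number $\kappa$ and large dimension $p$, accuracy $\varepsilon\le1/\kappa$ costs $p\,(n+\tau\sqrt{\kappa/n})\log(1/\varepsilon)$ bits in total. The network enters only through $\tau$, the expected optimal transport cost of equalizing independent Gaussian loads placed on the agents. The lower bound allows arbitrary compressors, encodings and local computation. The upper bound is attained by a multilevel compressed gradient tracking algorithm. In particular, neither the spectral gap nor the diameter determines the cost. Up to logarithmic factors, a planar grid is as good as a complete graph, while on a ring no algorithm improves on accelerated gradient descent along a spanning tree.
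\end{abstract}

\section{Introduction}
Consider $n$ agents at the nodes of a graph who want to solve
\begin{equation}\label{problem}
\min_{x\in\RR^p}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ knows $f_i$ and information travels only along edges. When $p$ is large, the main expense is the number of transmitted bits. We ask how small this number can be on a given network.

For smooth strongly convex objectives, gradient tracking converges linearly \cite{nedic,qu}. Accelerated gossip methods need $O(\sqrt{\kappa/s}\log(1/\varepsilon))$ rounds, where $\kappa$ is the condition number and $s$ is the spectral gap \cite{scaman,kovalev}. Each round puts a full vector on every edge. To shorten the messages, many methods compress the difference between a vector and a reference point \cite{diana,choco,lead}. Liao, Li, Huang and Pu \cite{cgt} combined this device with gradient tracking. Their method C-GT converges linearly for a broad class of compressors, and they rank algorithms and compressors by plotting the error against the number of bits. Their comparison leads to our question: over all algorithms and all compressors, what is the best slope that such a plot can guarantee, and how does it depend on the network?

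Partial answers are known in restricted models. The round lower bounds in \cite{arjevani,scaman} assume that the iterates lie in the span of previously computed vectors, and \cite{arjevani} asks for multi-round bounds without such assumptions. With a central server, $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ gradients suffice \cite{katyusha}, and this is optimal for oracle algorithms \cite{woodworth}. Independent unbiased compressors give a corresponding saving \cite{he}. On general graphs, token methods reduce the number of messages \cite{hendrikx}, and \cite{tyurin} studies running time under bandwidth constraints.

For unrestricted algorithms, Tsitsiklis and Luo \cite{tsitsiklis} showed that two agents need $\Omega(p\log(1/\varepsilon))$ bits. Alistarh and Korhonen \cite{alistarh} obtained an extra factor $n$ for agents connected to a coordinator, and they left the dependence on $\kappa$ open. Linear systems and regression are treated in \cite{vempala,ghadiri}, with a coordinator or a shared blackboard. The effect of topology on total communication has been studied for discrete problems \cite{crr}. We know of no corresponding characterization for \eqref{problem}.

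This paper gives one. Its contributions are the following.
\begin{itemize}
\item On every connected graph $\cG$ and in high dimension, the bit complexity of \eqref{problem} is
\[
p\,\big(n+\tau(\cG)\sqrt{\kappa/n}\big)\log(1/\varepsilon)
\]
for small $\varepsilon$, up to powers of $\log n$. Here $\tau(\cG)$ is a transport cost whose order ranges from $n$ to $n^{3/2}$.
\item The upper bound comes from a multilevel compressed gradient tracking algorithm (MC-GT), which polls $4^\ell$ random agents once every $2^\ell$ iterations, for all $\ell$ at once. On a planar grid it uses a factor $\min\{\sqrt n,\sqrt\kappa\}$ fewer bits than accelerated gradient descent along a spanning tree, up to logarithms.
\item The lower bound makes no assumption on the form of the iterates or messages. It already holds for ridge regression, the test problem of \cite{cgt}.
\end{itemize}

Section~\ref{sec:form} fixes the model and Section~\ref{sec:alg} describes MC-GT. The lemmas and the main theorem are stated in Section~\ref{sec:ana}. Section~\ref{sec:ex} works out several networks, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

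\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Distances between agents are graph distances. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, are absolute unless a dependence is displayed.

\section{Problem Formulation}\label{sec:form}
This section specifies the instances, the admissible algorithms and the relevant graph parameter.

\subsection{Preliminaries}
\begin{assumption}\label{as:graph}
The graph $\cG=(\mathcal V,\mathcal E)$ is undirected and connected, has $n\ge2$ nodes, and is known to all agents.
\end{assumption}

\begin{assumption}\label{as:fun}
Each $f_i$ is convex with an $L$-Lipschitz gradient, $f$ is $\mu$-strongly convex, and $\kappa:=L/\mu\ge2$. The minimizer satisfies $\|x^*\|\le1$, and $\|\nabla f_i(0)\|\le L$ for all $i$.
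\end{assumption}

\begin{remark}
The last two conditions only fix the unit of length. Apart from this, the class contains the one in \cite{cgt}. Our hard instances are quadratic, with every $f_i$ being $\mu$-strongly convex.
\end{remark}

\subsection{Communication Model}
The agents know $L$, $\mu$ and $\varepsilon$, and they share random bits. One agent is active at a time, and the first one is chosen independently of the instance. The active agent either halts the run or sends one bit to a neighbor of its choice, which then becomes active. Its decisions and its final output $\hat x_i$ are arbitrary measurable functions of $f_i$, the random bits, and the sequence of pairs (sender, bit) that it has received.

An algorithm is \emph{$\varepsilon$-accurate} if $\EE\|\hat x_i-x^*\|^2\le\varepsilon^2$ for all $i$ and all instances satisfying Assumption~\ref{as:fun}. Its cost is the supremum over these instances of the expected number of bits sent. Let $\cB(\cG,p,\kappa,\varepsilon)$ be the infimum of the costs of $\varepsilon$-accurate algorithms.

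\begin{remark}
Having one active agent is only a convention for counting. A message-driven algorithm that tolerates arbitrary delays can be run depth first, with control returned after each delivery. This changes its cost by a constant factor and an additive $O(n)$. The model therefore covers C-GT with any finitely encoded compressor, as well as local steps, token passing and second-order methods. It excludes signaling through silence. Some such exclusion is needed, since with a global clock the arrival time of one bit can encode any message.
\end{remark}

\subsection{The Transport Cost of a Network}
Give the agents independent standard Gaussian loads $g_1,\dots,g_n$, with average $\bar g$. Suppose that moving one unit of load across one edge costs one. We define $\tau(\cG)$ as the expected minimum cost of making all loads equal. By linear programming duality,
\begin{equation}\label{eq:tau}
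\tau(\cG)=\EE\max\Big\{\sum_{i=1}^n(g_i-\bar g)\phi_i:\ |\phi_i-\phi_j|\le1\ \text{for all }\{i,j\}\in\mathcal E\Big\}.
\end{equation}
This is a Gaussian form of the random matching cost of \cite{akt}. The choice $\phi_i=\frac12\operatorname{sign}(g_i-\bar g)$ shows that $\tau(\cG)\ge n/4$.

\section{A Multilevel Compressed Gradient Tracking Algorithm}\label{sec:alg}
A uniformly random agent, called the leader, stores the iterates. Set
\[
H=\lceil\log_4\min\{n,\kappa\}\rceil,\qquad \eta=\frac1{400L},\qquad\theta=\sqrt{\eta\mu}=\frac1{20\sqrt\kappa}.
\]
The levels $\ell=0,\dots,H$ have weights $\pi_\ell=2^{-\ell-1}$ for $\ell<H$ and $\pi_H=2^{-H}$, which sum to one. Let $K$ be the least multiple of $2^H$ with $K\ge4(H+4)/\theta$. Then $K=O(H\sqrt\kappa)$.

Given a precision $h$, let $[x]$ be a point of the grid $(h/\sqrt p)\ZZ^p$ nearest to $x$. Let $\cQ$ be unbiased random rounding to the grid $(Lh/\sqrt p)\ZZ^p$, drawn independently at each call. Thus $\|[x]-x\|\le h$, $\|\cQ(x)-x\|\le Lh$ and $\EE\|\cQ(x)-x\|^2\le L^2h^2/4$.

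MC-GT repeats Algorithm~\ref{alg}. The first stage has $x^{\rm in}=0$ and $\Phi=L/2$. Each later stage starts from the previous output, with $\Phi$ divided by $4$. Hence $h$ is halved and the grids are nested.

\begin{algorithm}[ht]
\caption{One stage of MC-GT}\label{alg}
\textbf{Input:} a point $x^{\rm in}$ and a number $\Phi\ge\EE[f(x^{\rm in})-f(x^*)]$\\
\textbf{Output:} $x^{\rm out}=\frac1K\sum_{k=1}^Kv^k$
\begin{algorithmic}[1]
\State $h=\sqrt{\Phi/(KL)}$, and $v_\ell=z_\ell=x^{\rm in}$ for $0\le\ell\le H$
\For{$k=0,\dots,K-1$}
\State $\bar v=\sum_\ell\pi_\ell v_\ell$, \ $\bar z=\sum_\ell\pi_\ell z_\ell$, \ $x^k=\theta\bar z+(1-\theta)\bar v$
\State $q_0=[x^k]$, and $q_\ell=[v_\ell]$ for $1\le\ell\le H$
\For{each $\ell<H$ such that $2^\ell$ divides $k$}
\State draw a list $I$ of $4^\ell$ independent uniform agents
\State $y_\ell=4^{-\ell}\sum_{i\in I}\cQ\big(\nabla f_i(q_\ell)-\nabla f_i(q_{\ell+1})\big)$
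\EndFor
\State if $2^H$ divides $k$, set $y_H=\frac1n\sum_{i=1}^n\cQ(\nabla f_i(q_H))$
\State $y^k=\sum_\ell y_\ell$, \ $v^{k+1}=x^k-\eta y^k$, \ $z^{k+1}=\bar z-(\eta/\theta)y^k$
\For{each $\ell\le H$ such that $2^\ell$ divides $k+1$}
\State set $(v_\ell,z_\ell)$ to the average of $(v^j,z^j)$ over $k+1-2^\ell<j\le k+1$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The tracker $y^k$ estimates a telescoping sum equal to $\nabla f(q_0)$, as in nested variance reduction \cite{snvrg}. Its term $y_\ell$ is reused for $2^\ell$ iterations, so its error becomes correlated with the iterates. Two sets of anchors control this error. The pull toward $v_\ell$ pays for its variance, like the negative momentum of \cite{katyusha}. The pull toward $z_\ell$, similar to the anchoring in \cite{alacaoglu}, pays for its reuse. Since all levels run in one loop, their overheads add and do not multiply.

Line 7 uses a smallest subtree of $\cG$ that contains the leader and $I$. The points $q_\ell$ and $q_{\ell+1}$ travel outward, and the replies are summed on the way back. Line 9 uses a spanning tree. Every message is a grid vector, sent as an integer vector in a self-delimiting code. As in C-GT, the messages are differences from reference points, which we choose as follows.
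\begin{enumerate}
\item Divide a stage into \emph{blocks} of $2^H$ iterations. When a stage begins, the leader sends $[x^{\rm in}]$ to all agents as a difference from the previous $q_H$, which is initially zero. When any other block begins, it sends all $[v_\ell]$ and $[\theta z_\ell]$ to all agents.
\item At the start of a block, everyone thus knows all $v_\ell$ and $\theta z_\ell$ to within $h$. Running Lines 3, 10 and 12 from these approximations with $y^k=0$ gives a common prediction of each point in the block and of the anchors at its end. Each such point is sent as the difference between its rounding and the rounding of its prediction.
\item In Line 9, an agent sends the difference between its new and previous rounded gradients. The previous one is initially zero.
\end{enumerate}

\section{Complexity Analysis}\label{sec:ana}
We state two lemmas for the upper bound and two for the lower bound. Put $F=f-f(x^*)$. With the anchors as they are in Line 3 of iteration $k$, define
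\[
D_\ell^k=f(v_\ell)-f(q_0)-\ip{\nabla f(q_0),v_\ell-q_0},\qquad
\cD^k=\sum_\ell\pi_\ell D^k_\ell,\qquad
\cS^k=\mu\sum_\ell\pi_\ell\|z_\ell-z^{k+1}\|^2 .
\]

\begin{lemma}\label{lem:stage}
Under Assumption~\ref{as:fun}, if $\EE F(x^{\rm in})\le\Phi$, then
\[
\frac1K\sum_{k=1}^{K}\EE F(v^k)\le\frac\Phi4,\qquad
\frac1K\sum_{k=0}^{K-1}\EE[\cD^k+\cS^k]\le5(H+4)Lh^2 .
\]
In particular, $\EE F(x^{\rm out})\le\Phi/4$.
\end{lemma}
\begin{IEEEproof}Given in Appendix~\ref{pf:stage}.\end{IEEEproof}

\begin{lemma}\label{lem:bits}
Under Assumptions~\ref{as:graph} and \ref{as:fun}, each stage of MC-GT sends $O\big(p\,(n+\tau(\cG)\sqrt{\kappa/n})\log^3n\big)$ bits in expectation.
\end{lemma}
\begin{IEEEproof}Given in Appendix~\ref{pf:bits}.\end{IEEEproof}

The lower bound passes through \emph{blackboard protocols}. In these, $m\ge2$ players write bits on a public board. The contents of the board determine who writes next, when to stop, and the output. Fix $\rho\in[0.99,1)$ and a unit vector $b\in\RR^p$, and put
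\begin{equation}\label{eq:par}
\alpha=\frac1m,\qquad\lambda=\frac{(1-\alpha)(1-\rho)^2}{\rho},\qquad N=\frac1{\sqrt{(1-\alpha)(1-\rho^2)}} .
\end{equation}
The players hold orthogonal projections $P_1,\dots,P_m$ onto independent uniformly random subspaces of dimension $p/m$. Their target is
\begin{equation}\label{eq:target}
x^\circ=\frac{\lambda+1-\rho}{2N}\Big(\lambda I+\sum_{i=1}^mP_i\Big)^{-1}b .
\end{equation}

\begin{lemma}\label{lem:board}
Let $k$ be an integer with $\rho^k\le1/2$, and let $p$ be a multiple of $m$ that is large enough in terms of $m,\rho,k$. Then $\|x^\circ\|\le1$ with probability at least $0.99$. If a blackboard protocol writes at most $mkp/6000$ bits and outputs a point $\hat x$ of the unit ball, then $\|\hat x-x^\circ\|\ge\rho^k/3$ with probability at least $3/4$.
\end{lemma}
\begin{IEEEproof}Given in Appendix~\ref{pf:board}.\end{IEEEproof}

On a network, the players will be groups of agents that are far from each other. Let $\Gamma(\cG)$ be the maximum of $mr\sqrt\sigma$ over all families of $m\ge2$ sets of $\sigma$ agents each whose pairwise distances are at least $r\ge1$. The next lemma finds such a family whenever the transport cost is large.

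\begin{lemma}\label{lem:geo}
Under Assumption~\ref{as:graph}, $\tau(\cG)\le C\,\Gamma(\cG)\log^3n$.
\end{lemma}
\begin{IEEEproof}Given in Appendix~\ref{pf:geo}.\end{IEEEproof}

\subsection{Main Results}
\begin{theorem}\label{thm}
Let $\cG$ satisfy Assumption~\ref{as:graph}, and let $\kappa\ge2$ and $0<\varepsilon\le1/100$. For every $p$, MC-GT achieves
\begin{equation}\label{eq:upper}
\cB(\cG,p,\kappa,\varepsilon)\le C\log^3 n\cdot p\Big(n+\tau(\cG)\sqrt{\frac\kappa n}\Big)\log\frac\kappa\varepsilon .
\end{equation}
There is a number $p_0(n,\kappa,\varepsilon)$ such that, for all $p\ge p_0$,
\begin{equation}\label{eq:lower}
\cB(\cG,p,\kappa,\varepsilon)\ge\frac{c}{\log^4n}\cdot p\Big(n+\tau(\cG)\sqrt{\frac\kappa n}\Big)\log\frac1\varepsilon .
\end{equation}
The lower bound remains true when every $f_i$ is a $\mu$-strongly convex quadratic.
\end{theorem}
\begin{IEEEproof}Given in Appendix~\ref{pf:thm}.\end{IEEEproof}

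\begin{remark}
For $\varepsilon\le1/\kappa$, the two bounds differ by a factor $O(\log^7n)$ that does not depend on $p$, $\kappa$, $\varepsilon$ or the topology. They match on each individual graph, not only on the worst graph with a given spectral gap.
\end{remark}

\begin{remark}
We do not estimate $p_0$. Some condition on the dimension is necessary, because for fixed $p$ cutting-plane protocols depend only polylogarithmically on $\kappa$ \cite{tsitsiklis}.
\end{remark}

\begin{remark}
A stage of MC-GT evaluates $O((n+\sqrt{n\kappa})\log n)$ local gradients, so the saving is not bought with extra computation. Unlike C-GT, however, it uses a leader and routes computed from the whole graph. It minimizes total traffic, not latency or the load of the busiest agent.
\end{remark}

\section{Examples}\label{sec:ex}
Three estimates, together with $\tau\ge n/4$, settle most networks.
\begin{itemize}
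\item If deleting the edge $e$ from a tree leaves $n_e$ and $n-n_e$ agents on the two sides, then
\begin{equation}\label{eq:tree}
\tau=\sqrt{2/\pi}\,\sum_e\sqrt{n_e(n-n_e)/n}.
\end{equation}
Indeed, the flow on $e$ is forced and is Gaussian with variance $n_e(n-n_e)/n$. Adding edges cannot increase $\tau$, so $\tau\le n^{3/2}$ on every graph.
\item Using the electrical flow and the Cauchy--Schwarz inequality gives $\tau\le(|\mathcal E|\tr\mathcal L^+)^{1/2}$, where $\mathcal L^+$ is the pseudoinverse of the graph Laplacian.
\item Testing \eqref{eq:tau} with $\pm\phi$, for a feasible $\phi$ of mean zero, gives $\tau\ge\sqrt{2/\pi}\,\|\phi\|$.
\end{itemize}
Table~\ref{tab} lists the outcomes. For comparison, accelerated gradient descent along a spanning tree sends $O(n\sqrt\kappa\log(1/\varepsilon))$ vectors on every graph.

\begin{table}[ht]
\centering
\caption{Orders of magnitude. Communication is in units of $p\log(1/\varepsilon)$, without logarithmic factors. In the last two rows each clique has at least $n/3$ agents.}\label{tab}
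\begin{tabular}{lccc}
\hline
Network&$\tau$&Optimal communication&Accelerated gossip, $|\mathcal E|\sqrt{\kappa/s}$\\
\hline
Ring or path&$n^{3/2}$&$n\sqrt\kappa$&$n^2\sqrt\kappa$\\
Square grid&$O(n\sqrt{\log n})$&$n+\sqrt{n\kappa}$&$n^{3/2}\sqrt\kappa$\\
Bounded-degree expander&$n$&$n+\sqrt{n\kappa}$&$n\sqrt\kappa$\\
Complete graph&$n$&$n+\sqrt{n\kappa}$&$n^2\sqrt\kappa$\\
Two cliques joined by a path of length $d$&$n+d\sqrt n$&$n+\sqrt{n\kappa}+d\sqrt\kappa$&\\
Clique with a pendant path of length $d$&$n+d^{3/2}$&$n+\sqrt{n\kappa}+d^{3/2}\sqrt{\kappa/n}$&\\
\hline
\end{tabular}
\end{table}

On a ring, compression cannot give a polynomial saving over the spanning tree method. On a grid, MC-GT matches the best algorithm for the complete graph up to logarithms, although typical distances are of order $\sqrt n$. The reason is that $4^\ell$ random agents of a grid can be connected by $O(2^\ell\sqrt n)$ edges, so every level uses $O(\sqrt n)$ edges per iteration on average.

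With Metropolis weights, a ring and two cliques joined by one edge both have spectral gap of order $n^{-2}$. Yet they lie at opposite ends of the range of $\tau$. For $d=n^{2/3}$, the last two networks in the table have diameters of the same order, while their values of $\tau$ differ by a factor of order $n^{1/6}$.

\section{Conclusions}\label{sec:con}
We have determined, up to powers of $\log n$, how many bits high-dimensional smooth strongly convex optimization requires on each network. The answer depends on the graph through one transport cost, and it is attained by tracking the gradient on several time scales with compressed differences. It remains open to find the exact powers of $\log n$, to treat small dimensions, and to reach the same cost with only local knowledge of the graph.

\appendix

\subsection{Supplementary Lemmas}
Let $P$ be an orthogonal projection of rank $\alpha p$, and let $A=P-\alpha I$. Denote by $\nu_0$ the law of $A$ when $P$ is uniformly random. Put $A_i=P_i-\alpha I$. A \emph{word} is a sequence $w=(i_1,\dots,i_j)$ of players in which adjacent entries differ. We write $A_w=A_{i_1}\cdots A_{i_j}$, with $A_\emptyset=I$, and use the same notation for other families of matrices.

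We use two published facts. First, Haar measure on $SO(p)$ with the Frobenius metric satisfies a logarithmic Sobolev inequality with constant $O(1/p)$ \cite[Ch.~5]{meckes}. Hence, by \cite{aida}, every Lipschitz function $Y$ satisfies
\begin{equation}\label{eq:lsi}
\operatorname{Var}Y\le\frac Cp\,\EE\|\nabla Y\|^2,\qquad
\|Y\|_{L^q}^2\le\|Y\|_{L^2}^2+\frac{Cq}p\|\nabla Y\|_{L^q}^2\quad(q\ge2).
\end{equation}
Second, independently rotated matrices are asymptotically free \cite{collins}. For us this means that $\EE\tr A_w/p\to0$ as $p\to\infty$ for every nonempty word $w$. By rotation invariance $\EE\,b^\T A_wb=\EE\tr A_w/p$, and by \eqref{eq:lsi} the variance of $b^\T A_wb$ tends to zero. Therefore
\begin{equation}\label{eq:free}
\EE(b^\T A_wb)^2\to0\qquad(w\ne\emptyset).
\end{equation}

\begin{lemma}\label{lem:pot}
Let $\nu$ be a law of $A$, let $M=\EE_\nu A$, and define $\Psi(M)=\tr[M^2(M+2\alpha I)^{-1}]$. Then
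\[
\tfrac12\|M\|_F^2\le\Psi(M)\le8\,\mathrm{KL}(\nu\|\nu_0)/p .
\]
\end{lemma}
\begin{IEEEproof}
We have $\alpha I\preceq M+2\alpha I\preceq2I$, which gives the first inequality. The symmetric matrix $Y=M(M+2\alpha I)^{-1}$ satisfies $\|Y\|\le1$, $\tr YM=\Psi(M)$ and $\alpha\tr Y^2\le\Psi(M)$.

Let $G$ be a $p\times\alpha p$ standard Gaussian matrix and let $P$ project onto its range. Then $P$ is uniform, and $\EE[GG^\T\mid P]=pP$ by symmetry. Jensen's inequality and the bound $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$ give
\[
\EE_{\nu_0}e^{(p/4)\tr YP}\le\EE e^{\tr(YGG^\T)/4}=\det(I-Y/2)^{-\alpha p/2}\le\exp\Big(\frac{\alpha p}4\tr Y+\frac{\alpha p}8\tr Y^2\Big).
\]
The variational formula for relative entropy now yields $\frac p4\tr YM\le\mathrm{KL}(\nu\|\nu_0)+\frac{\alpha p}8\tr Y^2$. The second inequality follows.
\end{IEEEproof}

\begin{lemma}\label{lem:tensor}
If $d\nu/d\nu_0\le e^{Dp}$, then $\|\EE_\nu A^{\otimes j}\|_F\le C(j,D)$ for every $j\ge0$.
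\end{lemma}
\begin{IEEEproof}
We show by induction on $j$ that $\|ZA^{\otimes j}\|_{L^p(\nu_0)}\le C(j)$ for every linear map $Z$ into a Euclidean space with $\|Z\|_F\le1$. The case $j=0$ is trivial.

Write $A=OA_0O^\T$, which is a $2$-Lipschitz function of $O\in SO(p)$, and let $Y=ZA^{\otimes j}$. The derivative of $Y$ with respect to $A$ has the form $Z'A^{\otimes(j-1)}$ with $\|Z'\|_F\le j$. So $\|\nabla Y\|_F$ is bounded in $L^p$ by the induction hypothesis.

Let $A'$ be an independent copy of $A$. Then $\|\EE Y\|^2\le\|\EE A^{\otimes j}\|_F^2=\EE(\tr AA')^j$. Given $A'$, the function $\tr AA'$ has mean zero and is $2\sqrt p$-Lipschitz, so this moment is at most $C(j)$ by \eqref{eq:lsi}. The first part of \eqref{eq:lsi}, applied to each coordinate of $Y$, now bounds $\|Y\|_{L^2}$. The second part, applied to $\|Y\|$ with $q=p$, completes the induction.

For scalar $Y$ we conclude that $|\EE_\nu Y|\le\|Y\|_{L^p(\nu)}\le e^DC(j)$. Take the supremum over $Z$.
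\end{IEEEproof}

Call a law $\nu$ \emph{$\zeta$-flat} if $\operatorname{Var}_\nu(u^\T Av)\le\zeta$ for all unit vectors $u,v$.

\begin{lemma}\label{lem:fact}
Let $A_1,\dots,A_m$ be independent, with $\zeta$-flat laws whose densities with respect to $\nu_0$ are at most $e^{Dp}$. Put $M_i=\EE A_i$. For every word $w$ of length $j$ and every unit vector $v$,
\[
\EE\big(v^\T A_wb-v^\T M_wb\big)^2\le C(j,D)\,\zeta^{1/4}.
\]
\end{lemma}
\begin{IEEEproof}
The difference telescopes into $j$ terms of the form $v^\T A_{i_1}\cdots A_{i_{l-1}}\chi$. Here $\chi=(A_{i_l}-M_{i_l})u$ for a deterministic $u$ with $\|u\|\le1$, and $\|\chi\|\le1$.

By independence, the expected square of such a term is a full contraction of two copies of $v$ and one moment tensor for each player that occurs. Adjacent entries of $w$ differ, so every summation index joins two different tensors. Merge the tensors two at a time, each time summing over all indices they share. By Cauchy--Schwarz, the contraction is at most the product of the Frobenius norms.

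Lemma~\ref{lem:tensor} bounds the tensors of the players other than $i_l$. Up to the order of its indices, the tensor of player $i_l$ is $\EE[\chi\otimes\chi\otimes A^{\otimes r}]$ with $A=A_{i_l}$ and $r\le2j$. If primes denote an independent copy, its squared norm is
\[
\EE\big[\ip{\chi,\chi'}^2(\tr AA')^r\big]\le\big(\EE\ip{\chi,\chi'}^4\big)^{1/2}\,\|\EE A^{\otimes2r}\|_F .
\]
Conditioning on $\chi'$ and using flatness gives $\EE\ip{\chi,\chi'}^4\le\EE\ip{\chi,\chi'}^2\le\zeta$. Lemma~\ref{lem:tensor} bounds the last factor.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:stage}}\label{pf:stage}
Fix an iteration $k$ and drop it from the notation. Write $v^+$ and $z^+$ for $v^{k+1}$ and $z^{k+1}$.

\subsubsection{Tracking error}
Put $e_\ell=y_\ell-\nabla f(q_\ell)+\nabla f(q_{\ell+1})$ for $\ell<H$, and $e_H=y_H-\nabla f(q_H)$. Then $y-\nabla f(q_0)=\sum_\ell e_\ell$. The anchor $z_\ell$ and the points appearing in $e_\ell$ were fixed before $y_\ell$ was last sampled, and they have not changed since. Hence
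\begin{equation}\label{eq:unb}
\EE\ip{e_\ell,z_\ell-x^*}=0 .
\end{equation}
Convexity and smoothness of the $f_i$ give
\begin{equation}\label{eq:coco}
\frac1n\sum_i\|\nabla f_i(v_\ell)-\nabla f_i(q_0)\|^2\le2LD_\ell .
\end{equation}
Thus $\frac1n\sum_i\|\nabla f_i(q_\ell)-\nabla f_i(q_0)\|^2\le4LD_\ell+2L^2h^2$ for all $\ell$, and
\[
\EE\|e_\ell\|^2\le4^{-\ell}\,\EE\big[8L(D_\ell+D_{\ell+1})+9L^2h^2\big]\quad(\ell<H),\qquad
\EE\|e_H\|^2\le\frac{L^2h^2}{4n}\le4^{-H}L^2h^2 .
\]
Since $\pi_\ell\ge2^{-\ell-1}$, we obtain
\begin{equation}\label{eq:var}
\sum_\ell\frac\eta{\pi_\ell}\EE\|e_\ell\|^2\le96\eta L\,\EE\cD+36\eta L^2h^2\le\tfrac14\EE\cD+Lh^2 .
\end{equation}

\subsubsection{One iteration}
We have $v^+=\theta z^++(1-\theta)\bar v$ and
\begin{equation}\label{eq:move}
\|\eta y\|^2=\|v^+-x\|^2=\theta^2\|z^+-\bar z\|^2\le\eta\cS .
\end{equation}
Apply the smoothness inequality at $q_0$, and use $f(q_0)+\ip{\nabla f(q_0),x^*-q_0}\le f(x^*)$. This gives
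\[
F(v^+)\le(1-\theta)\sum_\ell\pi_\ell F(v_\ell)-(1-\theta)\cD+\theta\ip{\nabla f(q_0),z^+-x^*}+L\eta\cS+Lh^2 .
\]
Because $\theta y=\mu(\bar z-z^+)$,
\[
\theta\ip{y,z^+-x^*}=\frac\mu2\sum_\ell\pi_\ell\|z_\ell-x^*\|^2-\frac\mu2\|z^+-x^*\|^2-\frac\cS2 .
\]
By \eqref{eq:unb} and Young's inequality,
\[
-\theta\sum_\ell\EE\ip{e_\ell,z^+-x^*}=\theta\sum_\ell\EE\ip{e_\ell,z_\ell-z^+}\le\tfrac14\EE\cS+\sum_\ell\frac\eta{\pi_\ell}\EE\|e_\ell\|^2 .
\]
Combining the last three displays with \eqref{eq:var} yields
\begin{equation}\label{eq:one}
\EE\Big[F(v^+)+\frac\mu2\|z^+-x^*\|^2+\frac{\cD+\cS}5\Big]\le\sum_\ell\pi_\ell\,\EE\Big[(1-\theta)F(v_\ell)+\frac\mu2\|z_\ell-x^*\|^2\Big]+2Lh^2 .
\end{equation}

\subsubsection{Summation}
By convexity, the sum of $F(v_\ell)$ over the $K$ iterations is at most $2^\ell F(x^{\rm in})+\sum_{k=1}^KF(v^k)$. The same holds for $\|z_\ell-x^*\|^2$ with the points $z^k$. Moreover, $\sum_\ell\pi_\ell2^\ell=H/2+1$ and $\frac\mu2\|x^{\rm in}-x^*\|^2\le F(x^{\rm in})$. Summing \eqref{eq:one} therefore gives
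\[
\theta\sum_{k=1}^K\EE F(v^k)+\frac15\sum_{k=0}^{K-1}\EE[\cD^k+\cS^k]\le(H+2)\Phi+2KLh^2=(H+4)\Phi .
\]
Both claims follow from $\theta K\ge4(H+4)$ and $\Phi=KLh^2$.

\subsection{Proof of Lemma~\ref{lem:bits}}\label{pf:bits}
\subsubsection{Number of messages}
By \cite{frt}, there is a random tree with edge lengths $l_e$ whose nodes include the agents, whose distances dominate those of $\cG$, and whose expected distances are at most $O(\log n)$ times those of $\cG$. Price the optimal transport plan of $\cG$ in this tree. By \eqref{eq:tree} with edge lengths, some realization satisfies
\[
\sum_el_e\sqrt{n_e}=O(\tau(\cG)\log n),
\]
where $n_e\le n/2$ counts the agents on the smaller side of $e$.

The subtree spanning the leader and $4^\ell$ sampled agents contains $e$ with probability at most $\min\{1,2\cdot4^\ell n_e/n\}$. A tour of this subtree shows that the same agents can be connected in $\cG$ at no more than twice its length. Also,
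\[
\sum_{\ell\ge0}2^{-\ell}\min\{1,2\cdot4^\ell n_e/n\}=O(\sqrt{n_e/n}).
\]
Count a message once for each edge it crosses. Then Line 7 uses $O(K\tau(\cG)n^{-1/2}\log n)$ messages per stage in expectation. Line 9 and the announcements of the anchors use $O(HnK/2^H)$. Since $\tau(\cG)\ge n/4$, the expected total is
\begin{equation}\label{eq:msgs}
O\big((n+\tau(\cG)\sqrt{\kappa/n})\log^2n\big).
\end{equation}

\subsubsection{Length of the messages}
An integer $j$ has a self-delimiting code of $O(\log(2+|j|))$ bits. By concavity, a vector $a\in\ZZ^p$ takes $O(p\log(2+\|a\|^2/p))$ bits.

For a block, let $\Xi$ be the sum of $(\cD^k+\cS^k)/(Lh^2)$ over that block and the preceding block of the stage, if there is one. Leave aside the announcement of $[x^{\rm in}]$ and Line 9 at $k=0$. We claim that every other message $a$ of the block satisfies
\begin{equation}\label{eq:size}
\|a\|^2/p\le n^{O(1)}(1+\Xi).
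\end{equation}

Consider the points first. In the variables $u=\theta z$, the updates read $u^+=\bar u-\eta y$, $v^+=u^++(1-\theta)\bar v$ and $x=\bar u+(1-\theta)\bar v$, and the anchors are averages. Within a block, the prediction error is therefore at most $E:=h+\sum_k\|\eta y^k\|$ for the $u$ variables and at most $(2^H+1)E$ for the others. Now \eqref{eq:move} and $2^H\le2\sqrt n$ give \eqref{eq:size}.

Each reply in Line 7 is bounded through \eqref{eq:coco}, with $D_\ell\le2^H\cD$. For Line 9 at $k>0$, compare $\nabla f_i$ successively at the new $v_H$, at $[x^k]$, at $v_0=v^k$, at $[x^{k-1}]$, and at the old $v_H$. The third difference is bounded by smoothness and \eqref{eq:move}, and the other three by \eqref{eq:coco}. A partial sum contains at most $n$ replies. This proves \eqref{eq:size}.

By Lemma~\ref{lem:stage}, the average of $\EE\Xi$ over the blocks is $n^{O(1)}$. A block never has more than $n^{O(1)}$ messages. Use $\log(1+\Xi)\le C\log n+\Xi/n^{C}$ with a large constant $C$. The terms $\Xi/n^C$ then contribute $O(p)$ expected bits per block on average, and the remaining terms contribute $O(p\log n)$ bits per message.

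Finally, consider the $O(n)$ messages left aside. In the first stage they satisfy $\EE\|a\|^2/p\le(n\kappa)^{O(1)}$, because $\|\nabla f_i(0)\|\le L$ and $h^2=1/(2K)$. The same bound holds in later stages, because Lemma~\ref{lem:stage} and strong convexity give $\EE\|x^{\rm in}-q_H\|^2=O(K\Phi/\mu)=O(K^2\kappa h^2)$ for the previous $q_H$. These messages cost $O(np\log(n\kappa))=O(p(n\log n+\sqrt{n\kappa}))$ bits. Together with \eqref{eq:msgs}, this proves the lemma.

\subsection{Proof of Lemma~\ref{lem:board}}\label{pf:board}
We expand $x^\circ$ in a sequence of nearly orthogonal vectors, and show that the board can learn each of them only at a rate proportional to what it knows about the previous one. Following posterior means as martingales, after adding messages that regularize the protocol, is an idea used in \cite{girish}. Our added messages are a form of correlation rounding \cite{rt}.

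Put $\beta=mk/6000$. Choose any protocol with at most $\beta p$ bits for each $p$, and let $p\to\infty$ with all other parameters fixed. We write $U\approx U'$ if $\|U-U'\|\to0$ in probability. The vectors below are bounded uniformly in $p$, so this also gives convergence in mean square.

\subsubsection{Expansion of the target}
Let $\xi_j=(1-\alpha)^{-j}\sum_{|w|=j}A_wb$ and $S=\sum_iP_i$. We have $A_i^2=(1-2\alpha)A_i+\alpha(1-\alpha)I$. With \eqref{eq:free}, induction shows that $\ip{A_wb,A_{w'}b}\approx0$ for $w\ne w'$ and that $\|A_wb\|^2\approx(\alpha(1-\alpha))^{|w|}$. There are $m(m-1)^{j-1}$ words of length $j\ge1$. Hence the $\xi_j$ are asymptotically orthogonal, with $\|\xi_0\|=1$ and $\|\xi_j\|^2\approx1/(1-\alpha)$ for $j\ge1$. The identity for $A_i^2$ also gives
\begin{gather*}
S\xi_0=\xi_0+(1-\alpha)\xi_1,\qquad S\xi_1=\xi_0+(1-\alpha)(2\xi_1+\xi_2),\\
S\xi_j=(1-\alpha)(\xi_{j-1}+2\xi_j+\xi_{j+1})\qquad(j\ge2).
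\end{gather*}
By \eqref{eq:par}, for $J\ge1$,
\[
(\lambda I+S)\sum_{j=0}^J(-\rho)^j\xi_j=(\lambda+1-\rho)b+(1-\alpha)(-\rho)^J(\xi_{J+1}+\rho\,\xi_J).
\]
Apply $(\lambda I+S)^{-1}$, whose norm is at most $1/\lambda$. Let $p\to\infty$ and then $J\to\infty$. It follows that $\|x^\circ\|$ converges in probability to a number at most $1/2$, which proves the first claim. It also follows that $\psi:=\sum_{j=k}^{2k-1}(-\rho)^j\xi_j$ satisfies
\begin{equation}\label{eq:test}
\|\psi\|\approx\omega,\qquad\ip{x^\circ,\psi}\approx\frac{\omega^2}{2N},\qquad\text{where }\omega=N\rho^k\sqrt{1-\rho^{2k}} .
\end{equation}

\subsubsection{Flattening the posteriors}
Even if the players use private randomness, the probability of a given board is a product of one factor per player. The inputs therefore remain independent given the board. Let $M_i$ be the posterior mean of $A_i$. It is a martingale that starts at $0$ and changes only when player $i$ writes. The expected sum of the relative entropies of the posteriors is the mutual information between the inputs and the board. So Lemma~\ref{lem:pot} gives, at any stopping time,
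\begin{equation}\label{eq:info}
\tfrac12\,\EE\sum_i\|M_i\|_F^2\le\EE\sum_i\Psi(M_i)\le\frac{8\ln2}p\,\EE[\text{number of bits written}].
\end{equation}

Put $\zeta=p^{-1/4}$. The prior is $\zeta$-flat for large $p$, by \eqref{eq:lsi}. Extend the protocol as follows. After player $i$ writes an original bit, and for as long as its posterior is not $\zeta$-flat, choose from the board unit vectors $u,v$ with $\operatorname{Var}(u^\T A_iv)>\zeta$. Player $i$ then writes an extra random sign with mean $u^\T A_iv$. The original protocol ignores these signs.

The covariance of this sign with $u^\T A_iv$ exceeds $\zeta$. Hence each extra sign raises $\|M_i\|_F^2$ by at least $\zeta^2$ in conditional expectation. Stop after any fixed number of extra signs, and let $E$ be the expected number of them written. Then \eqref{eq:info} gives $\zeta^2E\le12(\beta+E/p)$. By monotone convergence, the expected total number of extra signs is $O(\beta\sqrt p)$. For large $p$, the right side of \eqref{eq:info} is therefore at most $6\beta$.

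A \emph{round} is one original bit together with the extra signs that follow it. All posteriors are $\zeta$-flat between rounds. Call a board between rounds \emph{regular} if its probability is at least $e^{-2\beta p}$. The final board has length at most $2\beta p$ with probability $1-o(1)$, and there are at most $2^{2\beta p}$ such final boards. So with probability $1-o(1)$ the final board is regular, and then so are all earlier ones.

On a regular board the posterior densities are at most $e^{2\beta p}$. Let $a_w$ be the posterior mean of $A_wb$. Lemmas~\ref{lem:tensor} and \ref{lem:fact} give, uniformly over regular boards,
\begin{equation}\label{eq:reg}
\|M_i\|_F\le C(\beta),\qquad\|a_w-M_wb\|=o(1),\qquad\|\operatorname{Cov}(A_wb)\|=o(1).
\end{equation}

\subsubsection{Batches}
Fix a small $\delta>0$, to be chosen later. Group the rounds into \emph{batches}. A batch ends with the first round after which some $M_i$ has moved by more than $\delta$ in Frobenius norm since the batch began, or when the protocol stops. Later batches are empty.

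Let $\Delta_i$ be the change of $M_i$ in a batch. Only one player writes in the last round of a batch, so
\begin{equation}\label{eq:onebig}
\|\Delta_i\|_F\le\delta\quad\text{for all but at most one }i .
\end{equation}
By \eqref{eq:info}, the sum of $\EE\sum_i\|\Delta_i\|_F^2$ over all batches is at most $12\beta$. With probability at least $0.99$, the protocol therefore stops within $T=\lceil100(1+12\beta/\delta^2)\rceil$ batches. Note that $T$ does not depend on $p$.

\subsubsection{Change of a word in one batch}
Fix a batch $t\in\{0,\dots,T-1\}$. Unprimed and primed quantities refer to its beginning and end. Let $\EE_t$ denote expectation given the board at its beginning.

Let the word $w$ consist of the letter $i$ followed by the word $\tilde w$. By \eqref{eq:reg}, $a_w\approx M_ia_{\tilde w}$ and $a'_w\approx M'_ia'_{\tilde w}$. On a regular board,
\[
\EE_t\|M_i(a'_{\tilde w}-a_{\tilde w})\|^2\le\|M_i\|_F^2\,\|\operatorname{Cov}(A_{\tilde w}b)\|=o(1).
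\]
Hence $a'_w-a_w\approx\Delta_ia'_{\tilde w}$. If $\tilde w$ is empty, the right side is $\Delta_ia_{\tilde w}$. Otherwise $\tilde w$ is a letter $l\ne i$ followed by a word $\hat w$, and the same relation for $\tilde w$ gives
\[
a'_w-a_w\approx\Delta_ia_{\tilde w}+\Delta_i\Delta_la'_{\hat w}.
\]
By \eqref{eq:onebig}, the last term has norm at most $\delta\max_{i'}\|\Delta_{i'}\|_F$.

Let $X_j$ be the posterior mean of $\xi_j$. Let $X_{j,i}$ be the part of $X_j$ that comes from words not beginning with $i$. Summing over words gives, for $0\le j<2k$,
\begin{equation}\label{eq:incr}
X'_{j+1}-X_{j+1}\approx\frac1{1-\alpha}\sum_i\Delta_iX_{j,i}+r_j,\qquad\|r_j\|^2\le C(m,k)\,\delta^2\sum_i\|\Delta_i\|_F^2 .
\end{equation}
The posterior is a product at both ends of the batch. For $i\ne l$ we thus have $\EE_t[\Delta_i\otimes\Delta_l]=\EE_t[(A_i-M_i)\otimes(A_l-M_l)]=0$, and so
\begin{equation}\label{eq:orth}
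\EE_t\Big\|\sum_i\Delta_iX_{j,i}\Big\|^2=\sum_i\EE_t\|\Delta_iX_{j,i}\|^2 .
\end{equation}

\subsubsection{Charging the change to the potential}
Fix $i$ and $j$. Write $u=X_{j,i}$, $B=M_i+2\alpha I$ and $B'=B+\Delta_i$. We have
\[
\Psi(M_i)=\tr B-4\alpha p+4\alpha^2\tr B^{-1},\qquad
(B')^{-1}=B^{-1}-B^{-1}\Delta_iB^{-1}+B^{-1}\Delta_i(B')^{-1}\Delta_iB^{-1}.
\]
Since $\EE_t\Delta_i=0$, it follows that
\[
\EE_t[\Psi(M'_i)-\Psi(M_i)]=\EE_tR_i,\qquad R_i:=\|2\alpha B^{-1}\Delta_i(B')^{-1/2}\|_F^2 .
\]
Flatness gives $\EE_t[\Delta_iuu^\T\Delta_i]\preceq\zeta\|u\|^2I$, and $\|B^{-1}M_i\|_F$ is bounded on regular boards. Therefore $u^\T\Delta_iu\approx0$ and $B^{-1}M_i\Delta_iu\approx0$. As $I=2\alpha B^{-1}+B^{-1}M_i$, we get
\begin{equation}\label{eq:charge}
\|\Delta_iu\|^2\approx\|2\alpha B^{-1}\Delta_iu\|^2\le R_i\,u^\T B'u .
\end{equation}

By \eqref{eq:reg} and \eqref{eq:free}, $b^\T M_wb\approx\EE_t[b^\T A_wb]\approx0$ for every nonempty word $w$. Up to $\approx$, both $u^\T M_iu$ and $\ip{u,X_j-u}$ are finite linear combinations of such terms. Indeed, the $M_l$ are symmetric, no word in $u$ begins with $i$, and every word in $X_j-u$ does. Consequently,
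\[
u^\T B'u\approx2\alpha\|u\|^2,\qquad\|X_j\|^2\approx\|u\|^2+\|X_j-u\|^2 .
\]
The quantity $R_i$ is bounded when both boards are regular, and $\|\Delta_iu\|$ is always bounded. So \eqref{eq:charge} shows that the positive part of $\|\Delta_iu\|^2-2\alpha R_i\|X_j\|^2$ has expectation $o(1)$.

Put $c_t=\sum_i\EE_tR_i\ge0$. Then $\sum_t\EE c_t\le6\beta$ by \eqref{eq:info}. Combining the last bound with \eqref{eq:incr}, \eqref{eq:orth} and $\alpha\le1/2$ gives
\begin{equation}\label{eq:rate}
\EE_t\|X'_{j+1}-X_{j+1}\|^2\le16\alpha\,c_t\|X_j\|^2+\epsilon_{j,t},\qquad
\sum_{t<T}\EE\,\epsilon_{j,t}\le C(m,k)\,\delta^2+o(1),
\end{equation}
where $\epsilon_{j,t}\ge0$.

\subsubsection{Conclusion}
With $X_j$ evaluated at the beginning of batch $t$, define
\[
V_t=\exp\Big(-64\alpha\sum_{t'<t}c_{t'}\Big)\sum_{j=0}^{2k}4^j\|X_j\|^2 .
\]
Each $X_j$ is a martingale, and $X_0=b$. By \eqref{eq:rate} and $1+x\le e^x$, we have $\EE_tV_{t+1}\le V_t+\sum_{j<2k}4^{j+1}\epsilon_{j,t}$. Also $V_0=1+o(1)$, by \eqref{eq:reg} with all $M_i=0$. Choose $\delta$ so small, in terms of $m$ and $k$, that $\EE V_T\le2$ for large $p$.

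By Markov's inequality, with probability at least $0.79$ the protocol stops within $T$ batches, $V_T\le20$, and $\sum_tc_t\le60\beta$. On this event the final board satisfies
\[
4^j\|X_j\|^2\le20e^{3840\beta/m}\le20\cdot2^k\qquad(j\le2k),
\]
so the posterior mean of $\psi$ has norm at most $9\cdot2^{-k/2}$.

The output $\hat x$ is a function of the board and has norm at most one. By \eqref{eq:reg}, $\ip{\hat x,\psi}$ differs from its posterior mean by $o(1)$ in probability. Now use $\|\hat x-x^\circ\|\,\|\psi\|\ge\ip{x^\circ-\hat x,\psi}$ and \eqref{eq:test}. With probability at least $0.79-o(1)$,
\[
\|\hat x-x^\circ\|\ge\frac\omega{2N}-\frac{9\cdot2^{-k/2}}\omega-o(1)\ge\rho^k\Big(0.43-11\big(\sqrt2\rho^2\big)^{-k}\Big)-o(1).
\]
The conditions $\rho\ge0.99$ and $\rho^k\le1/2$ force $k\ge69$. The right side therefore exceeds $\rho^k/3$ for large $p$.

\subsection{Proof of Lemma~\ref{lem:geo}}\label{pf:geo}
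Write $\Gamma=\Gamma(\cG)$ and $\Lambda=1+\log_2n$.

\subsubsection{Few agents have small neighborhoods}
Fix real numbers $r\ge1$ and $1\le\sigma\le n/2$. Call an agent \emph{light} if the ball of radius $r/4$ around it contains fewer than $\sigma$ agents. We claim that there are at most $16\Lambda\Gamma\sqrt\sigma/r$ light agents.

We use ball growing \cite{awerbuch}. Let $r_0=r/(4\Lambda)$, and let $Y$ start as the set of light agents. Pick $i\in Y$, and let $Y_j$ be the set of agents of $Y$ within distance $jr_0$ of $i$. Some integer $j$ with $0\le j\le\log_2n$ satisfies $|Y_{j+1}|\le2|Y_j|$. Make $Y_j$ a cluster, delete $Y_{j+1}$ from $Y$, and repeat until $Y$ is empty.

The clusters contain at least half of the light agents. Their sizes $\sigma_1\ge\sigma_2\ge\cdots$ are below $\sigma$, and their pairwise distances exceed $r_0$. By the definition of $\Gamma$, we have $lr_0\sqrt{\sigma_l}\le\Gamma$ for $l\ge2$. This also holds for $l=1$, because more than $n/2$ agents lie outside the ball of radius $r/4$ around the center of the largest cluster, and they are farther than $r_0$ from that cluster. The claim follows from
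\[
\sum_l\sigma_l\le\int_0^\infty\min\Big\{\sigma,\frac{\Gamma^2}{x^2r_0^2}\Big\}\,dx=\frac{2\Gamma\sqrt\sigma}{r_0}.
\]

\subsubsection{Pairing random tokens}
Place an even number of tokens on the agents at random, with at most $2/\sigma$ tokens on each agent in expectation. No independence is assumed. We claim that the tokens can be paired at expected total distance $O(\Lambda^2\Gamma/\sqrt\sigma)$.

First pair tokens that sit on the same agent. Then, in phases $r=1,2,4,\dots$, greedily pair tokens at distance less than $2r$. At most $\Lambda$ phases are needed. The $N_r$ tokens left at the start of phase $r$ have pairwise distances at least $r$, and the phase costs at most $rN_r$.

For the tokens on agents that are not light, the balls of radius $r/4$ contain at least $\sigma$ agents each and have pairwise distances at least $r/2$. So there are at most $1+2\Gamma/(r\sqrt\sigma)$ such tokens. The expected number of tokens on light agents is at most $32\Lambda\Gamma/(r\sqrt\sigma)$. Since $N_r$ is even, $N_r\le2\max\{N_r-1,0\}$. Thus $r\,\EE N_r=O(\Lambda\Gamma/\sqrt\sigma)$, which proves the claim.

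\subsubsection{Merging Gaussian loads}
Let $\|g\|_*$ be the seminorm whose expectation is \eqref{eq:tau}. Moving a load $a$ over a distance $d$ changes it by at most $|a|d$. Choose $J$ with $n\le2^J<2n$. Place $2^J$ tokens with independent standard Gaussian loads, one or two on each agent. By Jensen's inequality, the expected seminorm of the resulting load vector is at least $\tau(\cG)$.

In steps $j=0,\dots,J-1$, pair the tokens as above. Merge each pair at one of its two positions, chosen by a fair coin. Before step $j$, the loads are centered Gaussians of variance $2^j$ that are independent of the positions, and each agent has at most $2^{1-j}$ tokens in expectation. The pairing claim with $\sigma=\min\{2^j,n/2\}\ge2^{j-1}$ shows that the step changes the expected seminorm by $O(\Lambda^2\Gamma)$.

The last token has variance less than $2n$. Its seminorm is at most the absolute value of its load times its mean distance to a uniform agent. Apply the pairing claim with $\sigma=n/2$ to this token and an independent uniform one. It shows that this mean distance has expectation $O(\Lambda^2\Gamma/\sqrt n)$. Adding the $J+1$ contributions gives $\tau(\cG)=O(\Lambda^3\Gamma)$.

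\subsection{Proof of Theorem~\ref{thm}}\label{pf:thm}
\subsubsection{Upper bound}
We have $F(0)\le L/2$. By Lemma~\ref{lem:stage}, the output of stage $j$ satisfies $\EE\|x^{\rm out}-x^*\|^2\le\kappa4^{-j}$. Run $\lceil\log_4(4\kappa/\varepsilon^2)\rceil$ stages. Then announce the rounded output as at the start of a further stage, whose precision is $h\le\varepsilon/2$. This algorithm is $\varepsilon$-accurate, and Lemma~\ref{lem:bits} gives \eqref{eq:upper}.

\subsubsection{The first term of the lower bound}
Fix an $\varepsilon$-accurate algorithm of finite cost $\cB$. We begin with the counting argument of \cite{tsitsiklis}. Let $v$ be uniform on a $10\varepsilon$-separated subset of the unit ball with at least $(10\varepsilon)^{-p}$ points. Give $\lceil n/2\rceil$ agents the function $\frac\mu2\|x\|^2-\frac{n\mu}{\lceil n/2\rceil}\ip{v,x}$, and give the others $\frac\mu2\|x\|^2$. Assumption~\ref{as:fun} holds, with $x^*=v$.

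The output of an agent of the second kind is within $4\varepsilon$ of $v$, and so identifies $v$, with probability at least $15/16$. For fixed random bits, this agent has at most $(2n)^{t+1}$ possible histories with at most $t$ received bits. For large $p$, it therefore receives at least $cp\log(1/\varepsilon)/\log n$ bits with probability at least $1/2$. Summing over these agents gives
\begin{equation}\label{eq:lb1}
\cB\ge c\,np\,\frac{\log(1/\varepsilon)}{\log n}.
\end{equation}

\subsubsection{The second term of the lower bound}
Let $U_1,\dots,U_m$ be sets of $\sigma$ agents at pairwise distances at least $r$, with $mr\sqrt\sigma=\Gamma(\cG)$. For integers $0\le t<r/2$, let $U_i^t$ be the set of agents within distance $t$ of $U_i$. These sets are disjoint for different $i$. For the largest $t$ each has at least $r/2$ agents, so $mr\le2n$. We will show that
\begin{equation}\label{eq:lb2}
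\cB\ge c\,p\,\Gamma(\cG)\sqrt{\frac\kappa n}\,\frac{\log(1/\varepsilon)}{\log n}.
\end{equation}

Put $\lambda=n/(\sigma(\kappa-1))$, so that $\Gamma(\cG)\sqrt{\kappa/n}\le mr\sqrt{2/\lambda}$. Let $\lambda_0$ be a small absolute constant. If $\lambda>\lambda_0$, then \eqref{eq:lb2} follows from \eqref{eq:lb1}. Assume that $\lambda\le\lambda_0$, and define $\rho\in(0,1)$ by \eqref{eq:par}. Then $1-\rho\le\ln(1/\rho)\le\sqrt{2\lambda}$, and $\rho\ge0.99$. We may assume that $m$ divides $p$, by leaving fewer than $m$ coordinates unused.

Let $\gamma=(\lambda+1-\rho)/(2N\lambda)$. Give each agent of $U_i$ the function
\[
\frac{L-\mu}2\|P_ix\|^2+\frac\mu2\|x-\gamma b\|^2 ,
\]
and give every other agent only the second term. After the shift $x\mapsto x+\gamma b$, this is a ridge regression problem. The minimizer of $f$ is the vector $x^\circ$ in \eqref{eq:target}. Since $2/\lambda\le\kappa$, we have $\gamma\le(1+\sqrt\kappa)/2\le\kappa$, so the gradients at zero have norm at most $L$. By Lemma~\ref{lem:board}, Assumption~\ref{as:fun} holds with probability at least $0.99$.

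A transmitted bit leaves $U_i^t$ for at most one pair $(i,t)$. Hence there is a $t$ for which the expected number of bits leaving the sets $U_1^t,\dots,U_m^t$, given that Assumption~\ref{as:fun} holds, is at most $2\cB/r$.

We turn the algorithm into a blackboard protocol. Player $i$ simulates the agents of $U_i^t$. The remaining agents have fixed functions, so everyone can simulate them from the board. When a bit leaves $U_i^t$, player $i$ writes the bit and its directed edge, using $O(\log n)$ bits. If the run halts in $U_i^t$, or would stay there forever, player $i$ writes a stop symbol. The simulation also ends if it would stay outside these sets forever, or once more than $20\cB/r$ bits have left them. Finally, player $1$ projects the output of an agent of $U_1$ onto the unit ball. It writes the nearest point of an $\varepsilon$-net of the ball with at most $(3/\varepsilon)^p$ points.

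This protocol writes $O((1+\cB/r)\log n+p\log(1/\varepsilon))$ bits. By Markov's inequality, its error is at most $5\varepsilon$ with probability at least $0.99(1-\frac1{10}-\frac1{16})>\frac12$. The same is true for some fixed value of the shared random bits.

Let $k$ be the largest integer with $\rho^k>15\varepsilon$. Then $\rho^k\le1/2$ and $k\ge c\lambda^{-1/2}\log(1/\varepsilon)$. For large $p$, Lemma~\ref{lem:board} implies
\[
(1+\cB/r)\log n+p\log(1/\varepsilon)\ge c\,mp\,\lambda^{-1/2}\log(1/\varepsilon).
\]
If $\lambda_0$ is small and $p$ is large, the terms without $\cB$ are at most half of the right side. This proves \eqref{eq:lb2}.

For given $n$ there are finitely many pairs $(m,\sigma)$, so the required dimension depends only on $n$, $\kappa$ and $\varepsilon$. Inequalities \eqref{eq:lb1} and \eqref{eq:lb2}, together with Lemma~\ref{lem:geo}, give \eqref{eq:lower}.

\end{document}
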